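# Approximating Performance Measures for Markov Chains with Several Periodic Effects: Polynomial-Time Algorithms and a Hardness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

For an $N$-state Markov chain with stationary transition probabilities, the distribution at time $n$ can be computed to $b$ bits in time polynomial in the size of the model, $b$ and $\log n$. This paper asks when the same is true in the presence of trends and periodic effects. For piecewise polynomial effects with rational data, we find the threshold in the number of periods. Polynomial time suffices for one period in discrete time and for two arbitrary periods in continuous time, with no assumption of slow change, irreducibility or mixing. With one more period the problem is PSPACE-hard, already for five states in discrete time and ten in continuous time. On the other hand, when the numbers of states and periods are fixed, polynomial time suffices if the dependence on the phases is analytic with polynomially bounded relative variation. The discrete-time algorithm for one period also yields cumulative rewards, discounted rewards and, given a bound on the time to absorption, rewards up to a hitting time.

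## 1 Introduction

Models of service, inventory and reliability systems often have parameters that follow daily or yearly cycles and drift over time. Without such effects, the transient behavior of a finite Markov chain is cheap to compute, since repeated squaring gives $P^n$ in $O(\log n)$ multiplications. With them, the direct method multiplies $n$ different matrices.

Zheng, Honnappa and Glynn (2018) asked for a general method that makes non-stationary models no harder to compute than stationary ones. They obtained corrections to the stationary formulas when the transition matrices change at a small rate $\epsilon$, extending the uniform acceleration expansions of Khasminskii, Yin and Zhang (1996) and Massey and Whitt (1998). The errors are asymptotic in $\epsilon$. Their constants depend on the discount rate, or on how quickly the frozen chain mixes or is absorbed. Recent adiabatic bounds, such as those of Costa et al. (2026), likewise involve a spectral gap.

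We study the same question for a given model and an arbitrary prescribed accuracy. A *profile* with rational period $p$ is a $p$-periodic map $w$ from $\mathbb R$ to probability vectors. We require it to be polynomial, with rational coefficients, on each interval $[c,c')$ of a finite partition of $[0,p)$ with rational endpoints. A *model with $d$ periods* consists of profiles $w^1,\dots,w^d$ and rational stochastic matrices $A_{j_1\cdots j_d}$ on a set $S$ of $N$ states. Put
$$A(t)=\sum_{j_1,\dots,j_d}w^1_{j_1}(t)\cdots w^d_{j_d}(t)\,A_{j_1\cdots j_d}.$$
The discrete-time chain has transition matrices $P_{k+1}=A(k)$. The jump process has rate matrices $Q(t)=\lambda(A(t)-I)$, with $\lambda>0$ rational. This form allows the effects to add or to multiply. A trend is a profile whose period exceeds the horizon.

All numbers, including the horizon and $\lambda$, are written in binary, and polynomials are given by their full lists of coefficients. The accuracy is $2^{-b}$, with $b$ in unary. "Polynomial" always means polynomial in the length of this input. The results are as follows.

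| Dependence on time | Number of states | Discrete time | Continuous time |
|---|---|---|---|
| Piecewise polynomial | part of the input | polynomial time for $d=1$ | polynomial time for $d\le2$ |
| Piecewise constant | 5 (discrete), 10 (continuous) | PSPACE-hard for $d=2$ | PSPACE-hard for $d=3$ |
| Analytic, with polynomially bounded relative variation (Assumption 2) | fixed | polynomial time for each fixed $d$ | polynomial time for each fixed $d$ |

The two columns differ by one period because the unit step of discrete time itself acts as a period.

Section 2 treats $\mathbb E\,r(X_n)$ for one period. It rests on a bound for products of complex perturbations of a stochastic matrix, in which the allowed perturbation depends only on $N$. Section 3 handles the other performance measures, and Section 4 treats jump processes with two periods. Section 5 proves hardness, and Section 6 treats analytic models with any number of periods.

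Several ingredients come from earlier work. Doubling combined with interpolation is the phase flow method of Ying and Candès (2006). Huguet, de la Llave and Sire (2011) proposed doubling and continued fraction algorithms for matrix products along rotations, and noted that they had no stability theory for them. Theirs is the closest algorithmic work. The continued fraction renormalization and its Denjoy-type distortion estimate are standard in dynamics; see Rychlik (1992) and Avila and Krikorian (2006). For piecewise constant data the use of Euclid's algorithm is folklore; see Eppstein (2021) for a related result.

For polynomial trends, the exact methods of Chudnovsky and Chudnovsky (1988) and Bostan, Gaudry and Schost (2007) use about $\sqrt n$ arithmetic operations, and van der Hoeven (2023) gives faster numerical evaluation for Fuchsian recurrences. Relative perturbation bounds depending only on $N$ go back to O'Cinneide (1993), for stationary distributions. Our hardness proof starts from Barrington (1989) and Cai and Furst (1991), and is related in spirit to Lohrey (2011) and Nguyen and Pak (2017). Section 6 uses a theorem of Chattopadhyay, Hatami, Reingold and Tal (2018).

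## 2 Approximating $\mathbb E\,r(X_n)$ with One Period

Distributions are row vectors, with the $\ell^1$ norm. Functions are column vectors, with the maximum norm. For matrices, $\|A\|=\max_x\sum_y|A(x,y)|$. If $X_0$ has law $\mu$, then $\mathbb E\,r(X_n)=\mu P_1\cdots P_nr$, so it suffices to approximate the matrix product.

**Assumption 1.** We are given integers $L\ge1$ and $0\le a,\theta_0<L$, and a function $M$ from $\{0,\dots,L-1\}$ to $N\times N$ stochastic matrices. The function is specified by a partition into intervals, with a matrix of polynomials with rational coefficients on each. For $k\ge0$,
$$P_{k+1}=M\big((\theta_0+ka)\bmod L\big).$$

**Theorem 1.** *Under Assumption 1, a deterministic algorithm computes $P_1\cdots P_n$ to within $2^{-b}$ in polynomial time.*

A model with the single period $L/a$ satisfies Assumption 1 with $M(\theta)=A(\theta/a)$. The choice $a=1$, $L>n$ gives a piecewise polynomial trend. The matrices may be reducible or periodic, and their zero patterns may change with time.

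The algorithm applies repeated squaring to matrix-valued functions of $\theta$, which are stored by interpolation. We must therefore show that very long products remain bounded when $\theta$ is made complex. We begin with an inequality for flows. A *circulation* on a finite set $V$ is a function $f\ge0$ on $V\times V$ with $\sum_yf(x,y)=\sum_yf(y,x)$ for every $x$.

**Proposition 1.** *Let $f$ be a circulation on a set $V$ with at most $m$ points, where $m\ge2$. Let $u:V\to\mathbb C$, let $|\zeta|=1$, and put $\Delta(x,y)=\zeta u(y)-u(x)$. Suppose that $\sigma>0$ and*
$$\sum_x\Big|\sum_yf(x,y)\Delta(x,y)\Big|\le\sigma .$$
*Then, for all $x_0,y_0$:*

*i) $f(x_0,y_0)|\Delta(x_0,y_0)|\le\sigma/2$ if $\zeta=1$;*

*ii) $f(x_0,y_0)|\Delta(x_0,y_0)|\le Cm^5\sigma$ in general, where $C$ is an absolute constant.*

*Proof of Proposition 1.* For i), multiply $u$ by a unit complex number so that $\Delta(x_0,y_0)\ge0$, and then replace $u$ by its real part. Let $\phi(t)=(t-u(x_0))_+$, and let $\chi$ be the indicator of $\{u>u(x_0)\}$. By convexity, each term
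$$f(x,y)\big[\phi(u(y))-\phi(u(x))-\chi(x)\Delta(x,y)\big]$$
is nonnegative. The term for $(x_0,y_0)$ is the quantity to be bounded. Since $f$ is a circulation, the terms sum to $-\sum_x\chi(x)\sum_yf\Delta$. The inner sums add up to zero over all $x$, so this is at most $\sigma/2$.

For ii), rescale $f$ so that $\sigma=1$. Write $u(x)=e(x)|u(x)|$ with $|e(x)|=1$, and put
$$q(x,y)=|u(y)|-\operatorname{Re}\big(\overline{e(x)}\,\zeta u(y)\big)\ge0 .$$
Then
$$\sum_yf(x,y)\big(|u(y)|-|u(x)|\big)=\operatorname{Re}\Big(\overline{e(x)}\sum_yf\Delta\Big)+\sum_yfq .$$
The left side sums to zero over $x$, so $\sum_{x,y}fq\le1$. Part i), applied to $|u|$ with $\sigma=2$, now gives
$$f(x,y)\,\big||u(y)|-|u(x)|\big|\le1. \tag{1}$$
Because $|\Delta|^2=(|u(y)|-|u(x)|)^2+2|u(x)|q$, it follows that
$$|\Delta(x,y)|^2\le \frac1{f(x,y)^2}+\frac{2|u(x)|}{f(x,y)}\qquad\text{when }f(x,y)>0. \tag{2}$$
This settles the case $u(x_0)=0$. Otherwise, replace $(u,f)$ by $(u/u(x_0),|u(x_0)|f)$, so that $u(x_0)=1$.

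Decompose $f$ into at most $m^2$ weighted simple cycles. Call a cycle heavy if its weight is at least $H=400m^4$. Let $U$ be the set of points reachable from $x_0$ along heavy cycles. Let $f'$ be the sum of the heavy cycles in $U$, and put $f''=f-f'$.

By (1), $1/2\le|u|\le3/2$ on $U$. For $x\in U$, inequality (2) gives $f''|\Delta|\le1+\sqrt{3f''}$. Also $\sum_{x\in U}\sum_yf''\le m^3H$. By Cauchy–Schwarz,
$$\sum_{x\in U}\sum_yf''|\Delta|\le36m^5,\qquad\text{and hence}\qquad \sum_{x\in U}\Big|\sum_yf'\Delta\Big|\le\sigma':=37m^5. \tag{3}$$
It remains to bound $f'|\Delta|$ at $(x_0,y_0)$, and we may assume $f'(x_0,y_0)>0$.

On the support of $f'$, (2) gives $|\Delta|\le\varepsilon:=1/(10m^2)$. Going around a simple cycle of length $j$ in this support yields $|\zeta^j-1|\le2j\varepsilon$. So $\zeta$ is within angle $\pi\varepsilon$ of a $j$-th root of unity. Distinct roots of unity of order at most $m$ are at least $2\pi/m^2$ apart in angle. Thus every cycle gives the same root $\omega$, and $\omega^j=1$ for the length $j$ of every closed walk.

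The support of $f'$ is strongly connected. We can therefore define $v(x)=\omega^ju(x)$ on $U$, where $j$ is the length of any walk in the support from $x_0$ to $x$. With $\xi=\zeta/\omega$, each edge of the support satisfies
$$\xi v(y)-v(x)=\omega^j\Delta(x,y). \tag{4}$$
In particular $|v(y)-v(x)|\le6\varepsilon$, so $|v-1|\le1/2$ on $U$.

Summing (4) against $f'$ gives $|(\xi-1)\sum f'(x,y)v(y)|\le\sigma'$. Since $\operatorname{Re}v\ge1/2$ and $|v|\le3/2$,
$$\sum_{x,y}f'(x,y)\,|(\xi-1)v(y)|\le3\sigma'.$$
Part i) therefore applies to $f'$ and $v$, with $4\sigma'$ in place of $\sigma$. Together with (4), it gives $f'|\Delta|\le5\sigma'$ at $(x_0,y_0)$. Adding the first bound in (3) completes the proof. ∎

Call a complex matrix $\tilde P$ a *$\delta$-perturbation* of a stochastic matrix $P$ if its rows sum to one and
$$|\tilde P(x,y)-P(x,y)|\le\delta P(x,y)\quad\text{for all }x,y.$$
The trivial bound on a product of $n$ such matrices is $(1+\delta)^n$. The next result replaces it by a power of $n$.

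**Proposition 2.** *There is a rational constant $c\in(0,1)$ with the following property. Let $\delta_N=cN^{-7}$. If $\tilde P_1,\dots,\tilde P_n$ are $\delta_N$-perturbations of the same $N\times N$ stochastic matrix $P$, then*
$$\|\tilde P_1\cdots\tilde P_n\|\le6N(n+1)^{3/2}.$$

*Proof of Proposition 2.* We use a small-gain argument, as in control theory. Let $n\ge1$ and $\rho=n/(n+1)$, and let $\nu$ be the sum of the rows of $(I-\rho P)^{-1}$. Then $\nu\ge1$ and $\|\nu\|=N(n+1)$. Adjoin a point $\partial$ to $S$, and define a circulation by
$$f(x,y)=\rho\nu(x)P(x,y),\qquad f(x,\partial)=(1-\rho)\nu(x),\qquad f(\partial,y)=1 .$$

For $|\zeta|=1$, let $W=(I-\rho\zeta P)^{-1}$. Fix $z\in S$, and take $u=W(\cdot,z)$ with $u(\partial)=0$. The sum $\sum_yf\Delta$ equals $-\nu(z)$ at $z$ and vanishes elsewhere on $S$. At $\partial$ its modulus is at most $\sum_y|W(y,z)|\le\nu(z)$. Proposition 1 gives an absolute constant $C_1$ such that
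$$\rho\nu(x)P(x,y)\,|\zeta W(y,z)-W(x,z)|\le C_1N^5\nu(z). \tag{5}$$

Relabel the matrices so that the product is $\tilde P_n\cdots\tilde P_1$, and fix a complex vector $r$ with $\|r\|\le1$. Define $v_{-1}=0$ and $v_k=\rho Pv_{k-1}+g_k$, where
$$g_0=r,\qquad g_k=\rho(\tilde P_k-P)v_{k-1}\ \ (1\le k\le n),\qquad g_k=0\ \ (k>n).$$
Then $v_n=\rho^n\tilde P_n\cdots\tilde P_1r$. The rows of $\tilde P_k-P$ sum to zero, so for $k\ge1$,
$$|g_k(x)|\le\rho\delta_N\sum_yP(x,y)\,|v_{k-1}(y)-v_k(x)|. \tag{6}$$
Moreover,
$$\sum_{k\ge0}\zeta^k\big(v_{k-1}(y)-v_k(x)\big)=\sum_z\big(\zeta W(y,z)-W(x,z)\big)\sum_{k\ge0}\zeta^kg_k(z).$$

Let $\Gamma(x)=(\sum_k|g_k(x)|^2)^{1/2}$. Parseval's identity, (5) and (6) imply
$$\nu(x)\Gamma(x)\le\nu(x)+\delta_NC_1N^6\,\nu\Gamma .$$
Choose $c\le1/(2C_1)$ and sum over $x$. This gives $\nu\Gamma\le2N(n+1)$. Finally,
$$\|v_n\|\le\sum_{k\le n}\|g_k\|\le\sqrt{n+1}\;\nu\Gamma ,$$
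and $\rho^{-n}\le e$. ∎

We also need Chebyshev interpolation with integer nodes.

**Proposition 3.** *Let $J$ be an interval of integers with left endpoint $l$ and diameter at most $h$, and let $D\ge2$ be an integer. There are at most $4D^3$ nodes $\theta_j\in J$ and rational weights $\omega_j(\theta)$ with $\sum_j\omega_j(\theta)=1$ and $\sum_j|\omega_j(\theta)|\le2D$ on $J$, such that*
$$\Big\|F(\theta)-\sum_j\omega_j(\theta)F(\theta_j)\Big\|\le3DB\,2^{-D}\qquad(\theta\in J)$$
*whenever $F$ is analytic with $\|F\|\le B$ on $|z-l|\le2h$. Either every point of $J$ is a node, or the $\omega_j$ are polynomials of degree at most $D$. Nodes and weights are computable in time polynomial in $D$ and the bit length of the endpoints.*

*Proof of Proposition 3.* If the diameter is less than $4D^3$, use all points of $J$. Otherwise, move each of the $D+1$ Chebyshev nodes by at most one, to an integer $\theta_j\in J$.

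The Chebyshev nodes have Lebesgue constant at most $D$. For a real polynomial $p$ of degree at most $D$, Markov's inequality gives $\sup|p'|\le\sup|p|/(2D)$ on the convex hull of $J$. Hence
$$\sup|p|\le D\max_j|p(\theta_j)|+\tfrac12\sup|p| .$$
So the new nodes are distinct, and their Lagrange weights have absolute sum at most $2D$. By Cauchy's estimates, the degree-$D$ Taylor polynomial of $F$ at $l$ has error at most $B2^{-D}$ on $J$. Interpolation reproduces this polynomial, which gives the bound. ∎

A *weighted partition* for $M$ divides $\{0,\dots,L-1\}$ into intervals $I$, called cells, with rational weights $\gamma_I>0$. On each cell, $M$ must agree with a matrix polynomial $M_I$ whose rows sum to one identically and which satisfies
$$|M_I(\theta+z;x,y)-M(\theta;x,y)|\le\big(e^{\gamma_I|z|}-1\big)M(\theta;x,y) \tag{7}$$
for all $\theta\in I$ and $z\in\mathbb C$. The *mass* of the partition is $\sum_I\gamma_I|I|$, where $|I|$ is the number of points in $I$.

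**Proposition 4.** *Under Assumption 1, a weighted partition with polynomially many cells and polynomially bounded mass can be found in polynomial time.*

*Proof of Proposition 4.* Let $g\ge1$ bound the degrees. A single point can always serve as a cell, with constant $M_I$ and weight one. We do this for all points of any piece that has at most $g$ points. On the other pieces the row sums are identically one.

For such a piece, let $Z$ contain its endpoints and, for each complex root of each nonzero entry, an integer within distance one of the real part of that root. Approximate roots can be found in polynomial time (Pan 2002). Points within distance one of $Z$ become single-point cells.

For $1\le j\le\log_2L$, each maximal run on which $2^j\le\operatorname{dist}(\theta,Z)<2^{j+1}$ becomes a cell of weight $g2^{1-j}$, with the given polynomial as $M_I$. All roots are at distance at least $2^{j-1}$ from this cell, so (7) follows by factoring each entry. For each $j$ there are $O(|Z|)$ such cells, of total mass $O(g|Z|)$. ∎

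*Proof of Theorem 1.*

*Step 1: Euclid's algorithm.* If $a=0$ or $n=0$, the product is $M(\theta_0)^n$. Otherwise, the reflection $\theta\mapsto L-1-\theta$ lets us assume $0<a\le L/2$.

A *sweep* is a product $M(\theta)M(\theta+a)\cdots M(\theta+ja)$ whose arguments all lie in $[0,L)$. For $0\le\theta<a$, let $M'(\theta)$ be the longest sweep starting at $\theta$.

Group the factors $P_{k+1}$ by the value of $\lfloor(\theta_0+ka)/L\rfloor$, which runs from $0$ to some $t\le n$. If $t=0$, the product is one sweep. Otherwise it is an initial sweep, followed by
$$\prod_{j=1}^{t-1}M'\big((\theta_0-jL)\bmod a\big),$$
followed by a final sweep. The middle factor is again a product along a rotation, now with modulus $a\le L/2$. Repeating this gives at most $1+\log_2L$ levels. The desired product consists of $O(1+\log L)$ sweeps and at most one matrix power, of exponent at most $n$.

*Step 2: conservation of mass.* Given a weighted partition for $M$, cut $[0,a)$ at the residues modulo $a$ of $L$ and of the left endpoints of the cells. The number of cells grows by at most one.

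As $\theta$ varies in a new cell, the points $\theta+ja<L$ visit a fixed sequence of old cells. Give the new cell the sum of their weights, counted with multiplicity. Take the product of the corresponding shifted polynomials as its polynomial.

Each entry of this product is a sum over paths. The weight of each path is nonnegative at $z=0$, and its relative change is at most $\prod_je^{\gamma_j|z|}-1$, where the $\gamma_j$ are the weights of the cells visited. So (7) holds for $M'$.

Every point of $\{0,\dots,L-1\}$ equals $\theta+ja$ for exactly one pair $(\theta,j)$. Hence the mass is unchanged. The new cells and weights are found by counting terms of arithmetic progressions. The new polynomials are never written down.

*Step 3: tables.* At each level, split each cell $I$ into *blocks* of diameter at most $\delta_N/(6\gamma_I)$. This needs at most $1+6\gamma_I|I|/\delta_N$ blocks, so by Step 2 the total number is polynomial.

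Let $J\subset I$ be a block with left endpoint $l$ and diameter $h$. For each $i\ge0$ with $(2^i-1)a\le h$, put
$$F_i(z)=\prod_{j=0}^{2^i-1}M_I(z+ja).$$
If $|z-l|\le2h$, every argument is within $3h$ of $l$. By (7), every factor is then a $\delta_N$-perturbation of $M(l)$. Proposition 2 gives $\|F_i(z)\|\le B:=6N(L+1)^{3/2}$.

We store $F_i$ on $\{\theta\in J:\theta+(2^i-1)a\in J\}$ by its values at the nodes of Proposition 3. Other values are looked up by interpolation. The tables are filled in order of level, and then of $i$. At the first level, $F_0$ is given. At later levels, its values are sweeps from the preceding level. The remaining values come from
$$F_{i+1}(\theta)=F_i(\theta)F_i(\theta+2^ia).$$
To compute a sweep, split it among the blocks and write the length of each part in binary. This expresses it as a product of at most $R$ look-ups, where $R\ge2$ is polynomial and does not depend on $D$.

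*Step 4: errors.* Round each stored value and each look-up with error at most $2^{-D}$. All exact values at integer points are stochastic. So a product of at most $R$ factors, each with error at most $\eta\le1/R$, has error at most $2R\eta$.

If all earlier look-ups have error at most $\eta$, those for the next pair (level, $i$) have error at most
$$4DR\,\eta+6DB\,2^{-D}.$$
There are at most $G=(1+\log_2L)^2$ such pairs. Every look-up therefore has error at most $6DB(4DR)^G2^{-D}$, provided this is at most $1/R$.

The final assembly, including the matrix power by repeated squaring, amplifies the error by a factor whose logarithm is polynomial. A polynomial value of $D$ thus gives accuracy $2^{-b}$. The numbers of tables, nodes and bits are then all polynomial. ∎

## 3 Approximating Cumulative, Discounted and Hitting Time Rewards

We next treat the other three performance measures of Zheng, Honnappa and Glynn (2018). Let $r$ be a rational reward function. For $C\subset S$, let $T=\inf\{k\ge0:X_k\notin C\}$.

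**Theorem 2.** *Under Assumption 1, with a rational initial law, each of the following can be computed to within $2^{-b}$ in polynomial time:*

*i) $\mathbb E\sum_{k<n}r(X_k)$;*

*ii) $\mathbb E\sum_{k\ge0}\beta^kr(X_k)$, for a rational $\beta\in(0,1)$;*

*iii) $\mathbb E\sum_{k=0}^Tr(X_k)$, given an integer $H$ such that, from every state at every time, the chain leaves $C$ within $H$ steps with probability at least $1/2$.*

Both $\beta$ and $H$ are written in binary, so the effective horizon may be exponentially long. This covers dependability models in which failure is rare.

*Proof of Theorem 2.* By linearity, assume $0\le r\le1$. For i), call the expectation $\tau_n$. Adjoin an absorbing state, and before each transition send the chain there from $x$ with probability $\eta r(x)$. Assumption 1 is preserved. The probability of absorption by time $n$ is
$$\mathbb E\Big[1-\prod_{k<n}\big(1-\eta r(X_k)\big)\Big]\in[\eta\tau_n-\eta^2n^2,\ \eta\tau_n].$$
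Take $\eta=2^{-b-1}n^{-2}$, and compute this probability to within $\eta2^{-b-1}$ by Theorem 1.

For ii), at each step send the chain with probability $1-\beta$ to an absorbing state with reward zero. Truncation at time $n$ costs at most $\beta^n/(1-\beta)$. For iii), send every state outside $C$ to such a state. Truncation at $n=jH+1$ costs at most $2H2^{-j}$. In both cases an $n$ of polynomial bit length suffices, and i) applies. ∎

## 4 Extension to Markov Jump Processes with Two Periods

Write $P(s,t)$ for the transition matrix of the jump process from time $s$ to time $t$.

**Theorem 3.** *For a jump process model with two periods and a rational horizon $t$, the matrix $P(0,t)$ can be computed to within $2^{-b}$ in polynomial time.*

Neither period needs to divide the other, and their least common multiple may be exponentially larger than both. Since one period may exceed $t$, the theorem also covers a cycle combined with a trend.

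The proof observes the process once per short period. The resulting chain is driven by a rotation, and the work lies in showing that its transition matrix is close to a piecewise polynomial.

*Proof of Theorem 3.* Suppose first that an interval $[s,s']$ with rational endpoints meets only polynomially many pieces of the profiles. Take a step $h\le1/\lambda$ aligned with its endpoints and the breakpoints. The Euler product $\prod_k(I+hQ(s+kh))$ differs from $P(s,s')$ by
$$O\big(h(s'-s)(\lambda^2+\sup\|Q'\|)\big),$$
where the derivative is taken within pieces. A step of polynomial bit length suffices, and Theorem 1 computes the product. We call this the *short interval procedure*.

*Step 1: preparing the profiles.* Let the periods be $p_1\le p_2$, and put $\delta=\delta_N/4$ and $\eta=2^{-b-2}/(1+\lambda t)$. Rescale time, leaving $\lambda t$ unchanged, so that $t$, the periods and the breakpoints are integers. Choose the scale so that each profile varies by at most $\eta$ in norm on each interval $[k,k+1)$.

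Proposition 4 and its proof apply equally to a single row. Apply it to each profile at the integers of one period.

For each $k$ in a cell of weight greater than $\delta/4$, replace the profile on $[k,k+1)$ by its value at $k$, and call this interval a *segment*. Divide the other cells into segments $[c,c')$ with integer endpoints and $c'-c\le\delta/(4\gamma_I)$. By the bound on the mass, polynomially many segments suffice.

The replacement changes $P(0,t)$ by at most $2\lambda t\eta\le2^{-b-1}$. On each segment $[c,c')$, the profile is now a polynomial vector whose entries sum to one, and (7) gives
$$|w_j(z)-w_j(c)|\le\delta w_j(c)\qquad\text{for }|z-c|\le2(c'-c). \tag{8}$$

*Step 2: the matrix for one short period.* For an integer $0\le\theta<p_2$, let $M(\theta)$ be the transition matrix over $0\le s\le p_1$ for the rates
$$\lambda\Big(\sum_{i,j}w^1_i(s)w^2_j(s+\theta)A_{ij}-I\Big).$$
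With $n=\lfloor t/p_1\rfloor$,
$$P(0,t)=\Big(\prod_{k=0}^{n-1}M(kp_1\bmod p_2)\Big)P(np_1,t). \tag{9}$$
The short interval procedure computes the last factor, as well as any single value $M(\theta)$.

Let $c$ range over the segment endpoints of $w^1$ in $[0,p_1]$, and let $c'$ range over those of $w^2$ in $[0,2p_2]$. Let $Z$ be the set of differences $c'-c$. Partition $\{0,\dots,p_2-1\}$ greedily into intervals $J$ whose left endpoint $l$ and diameter $h$ satisfy
$$2h\le\delta\operatorname{dist}(l,Z). \tag{10}$$
Counting by dyadic distance from $Z$, there are $O(|Z|\delta^{-1}\log(2p_2))$ intervals.

We claim that on each $J$, the function $M$ agrees with an entire function that is bounded on $|z-l|\le2h$ by a number $B$ with $\log B$ polynomial. This is trivial if $h=0$, so let $h>0$.

For $\theta\in[l,l+h]$, no point $c$ meets a point $c'-\theta$. These points therefore cut $[0,p_1]$ into a fixed list of polynomially many windows $[\alpha(\theta),\beta(\theta)]$, with endpoints of those two forms. Each window lies in one closed segment $[c_1,c_2]$ of $w^1$. Its translate by $\theta$ lies in one closed segment $[c_1',c_2']$ of $w^2$.

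Parametrize the window by $s\in[0,1]$, and put $\tau(z,s)=(1-s)\alpha(z)+s\beta(z)$. Its rate matrix extends to the polynomial
$$G(z,s)=\lambda\big(\beta(z)-\alpha(z)\big)\Big(\sum_{i,j}w^1_i(\tau)\,w^2_j(\tau+z)A_{ij}-I\Big).$$
Let $|z-l|\le2h$. We compare three factors with real reference values.

- The length $\beta(z)-\alpha(z)$ is constant or equals $\pm(z-z^*)$ with $z^*\in Z$. By (10), its relative change from $z=l$ is at most $\delta$.
- The point $\tau$ moves by at most $|z-l|$, and it moves only if an endpoint has the form $c'-z$. In that case $c'-l\in[c_1,c_2]$, so $\operatorname{dist}(l,Z)\le c_2-c_1$. Thus (8) applies to $w^1(\tau)$.
- The point $\tau+z$ moves by at most $|z-l|$, and it moves only if an endpoint has the form $c$. In that case $c+l\in[c_1',c_2']$, so $\operatorname{dist}(l,Z)\le c_2'-c_1'$. Thus (8) applies to $w^2(\tau+z)$.

So $G(z,s)$ has zero row sums, and its off-diagonal entries are within relative error $(1+\delta)^3-1\le\delta_N$ of those of the rate matrix
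$$G_0=\lambda\big(\beta(l)-\alpha(l)\big)\Big(\sum_{i,j}w^1_i(c_1)w^2_j(c_1')A_{ij}-I\Big).$$
Put $\Lambda=2\lambda p_1$. The stochastic matrix $I+G_0/\Lambda$ has diagonal entries at least $1/2$. Hence $I+G(z,s)/\Lambda$ is a $\delta_N$-perturbation of it.

By uniformization, the matrix for the window is
$$\sum_{k\ge0}e^{-\Lambda}\Lambda^k\int_{0<s_1<\dots<s_k<1}\ \prod_{i=1}^k\big(I+G(z,s_i)/\Lambda\big)\,ds .$$
This is entire in $z$. By Proposition 2 and the second moment of the Poisson law, its norm is at most $6N(\Lambda+2)^2$ for $|z-l|\le2h$. Multiplying over the windows proves the claim.

*Step 3: reduction to Theorem 1.* Let $\eta'>0$ have polynomial bit length. Proposition 3 and the short interval procedure produce, in polynomial time, a piecewise polynomial $\hat M$ with $\|\hat M-M\|\le\eta'$ at the integers. We choose the approximate values at the nodes to have row sums exactly one, so that $\hat M$ does too.

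Add $\eta'$ to each entry of $\hat M$ and divide by $1+N\eta'$. The result is stochastic at the integers and within $(2N+1)\eta'$ of $M$. Using it in (9) changes the product by at most $n(2N+1)\eta'$. Choose $\eta'$ accordingly and apply Theorem 1. ∎

## 5 Hardness with One More Period

Unless $\mathrm P=\mathrm{PSPACE}$, the numbers of periods in Theorems 1 and 3 cannot be increased.

**Theorem 4.** *Both of the following problems are PSPACE-hard, even for piecewise constant profiles:*

*i) deciding whether $\mathbb P(X_n=1\mid X_0=1)$ is $0$ or $1$, for a discrete-time model with two periods and five states;*

*ii) approximating $\mathbb P(X(t)=1\mid X(0)=1)$ to within $1/3$, for a jump process model with three periods and ten states.*

Write an integer $0\le x<2^m$ as $\sum_{i=1}^mx_i2^{i-1}$. A *program* is a list of instructions $(i_s,v_s,g_s)$, $1\le s\le R$, where $v_s\in\{0,1\}$ and $g_s$ permutes $\{1,\dots,5\}$. Instruction $s$ applies $g_s$ if $x_{i_s}=v_s$ and does nothing otherwise. Let $\pi(x)$ be the resulting permutation.

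We use two known results.

- **Barrington (1989).** From a Boolean formula of fan-in two and depth $D$, and a 5-cycle $g$, one can efficiently construct a program of length $O(4^D)$. Its value is $g$ when the formula is true and the identity otherwise.
- **Cai and Furst (1991).** Barrington's construction, applied to the expansion of a quantified Boolean formula, gives even permutations $g(0),\dots,g(2^{m}-1)$, with $m$ polynomial. Each $g(x)$ is computable in polynomial time from the formula and $x$. Their ordered product is a 5-cycle if the formula is true and the identity otherwise.

*Proof of Theorem 4.* We first note that it is PSPACE-hard to decide, given a program, whether
$$\pi(0)\pi(1)\cdots\pi(2^m-1) \tag{11}$$
fixes the point 1. To see this, append to $x$, as low-order bits, proposed values for all gates of a circuit computing $g(x)$. Exactly one proposal is correct. For each even permutation $g$, the statement that the proposal is correct and has output $g$ is a formula of logarithmic depth. The 5-cycles generate the even permutations. So Barrington's theorem gives a program with value $g(x)$ for the correct proposal and the identity for all others. Its product (11) is the product of Cai and Furst.

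We now realize (11) with two periods. One period will run through the instructions, and the other will supply the bits of $x$.

Put $C=2^{2m+4}$. Let $\alpha=a/L$, in lowest terms, be the continued fraction $[0;C,\dots,C]$ with $m+1$ partial quotients. Its convergents $a_i/q_i$ are in lowest terms and satisfy
$$q_{i+1}\ge Cq_i,\qquad |q_i\alpha-a_i|\le\frac1{Cq_i}\quad(1\le i\le m),\qquad q_{m+1}=L .$$

Choose $u_1,\dots,u_m\in[0,1)$ successively so that $q_i\sum_{j\le i}u_j/q_j\equiv2^{-i}\pmod1$. Round $\sum_{j\le m}u_j/q_j$ to a multiple $\beta$ of $1/L$. The terms with $j>i$ contribute at most $2/C$ to $q_i\beta$, and the rounding contributes at most $1/C$. Hence
$$q_i\beta=n_i+2^{-i}+e_i,\qquad n_i\in\mathbb Z,\quad|e_i|\le3/C .$$
Since $a$ is invertible modulo $L$, we can find an integer $p\in[RL,(R+1)L)$ with $p\alpha\equiv\beta\pmod1$.

For $1\le i\le m$ and $v\in\{0,1\}$, define an arc of $\mathbb R/\mathbb Z$ by
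$$I_{i,v}=\frac1{q_i}\Big[\frac v2-2^{-m-1},\ \frac{v+1}2-2^{-m-1}\Big).$$
Let $P_{k+1}$ be the permutation matrix of $g_s$ if
$$(s-1)L\le (k\bmod p)<(s-1)L+q_{i_s}\qquad\text{and}\qquad (k\alpha\bmod1)\in I_{i_s,v_s}.$$
Otherwise let $P_{k+1}=I$. This is a model with periods $p$ and $1/\alpha$. The first profile indicates the current instruction, if any. The second indicates the current piece of the partition of the circle generated by the arcs. All data have polynomial size.

Fix $x<2^m$ and $s$, and write $i=i_s$. Consider the times $k=xp+(s-1)L+j$ with $0\le j<q_i$. We have $k\alpha\equiv x\beta+j\alpha\pmod1$, and
$$q_i(x\beta+j\alpha)=\big(xn_i+\lfloor x/2^i\rfloor+ja_i\big)+\{x/2^i\}+e,\qquad|e|\le\frac{3\cdot2^m+1}{C}<2^{-m-1}.$$
The fractional part $\{x/2^i\}$ is a multiple of $2^{-m}$ in $[x_i/2,(x_i+1)/2)$. As $j$ varies, the integer in parentheses takes each residue modulo $q_i$ exactly once. So the phase enters $I_{i,v}$ exactly once if $x_i=v$, and never otherwise.

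The chain thus executes the program on input $x$ during $[xp,(x+1)p)$. With $n=2^mp$, the product $P_1\cdots P_n$ is the matrix of (11). This proves i).

For ii), choose a rational $\eta\le1/2$ of polynomial bit length such that both profiles are constant on $[k,k+\eta)$ for every integer $k$. This is possible because their periods and breakpoints have a common denominator of polynomial bit length. Add a third profile, of period one, that distinguishes $[0,\eta)$ from $[\eta,1)$. Also add a copy $y'$ of each state $y$.

During $[k,k+\eta)$, state $y$ jumps at rate $\lambda$ to the copy of its image under $P_{k+1}$. During $[k+\eta,k+1)$, each copy $y'$ jumps to $y$ at rate $\lambda$. There are no other transitions.

Take $t=n$ and $\lambda=3n/\eta$. The process reproduces all $n$ discrete steps, except with probability at most $2ne^{-3n}<1/10$. An approximation within $1/3$ therefore decides the problem in i). ∎

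## 6 Analytic Dependence on Any Number of Periods

The hard instances switch abruptly on exponentially short arcs. We now show that, for a fixed number of states, gradual relative change restores tractability for every fixed number of periods.

**Assumption 2.** The function $A$ maps $\mathbb R^d\times[0,1]$ to $N\times N$ stochastic matrices and has period one in each of its first $d$ arguments. For a given integer $K\ge1$, it extends analytically to the complex $1/K$-neighborhood of its domain, and
$$|A(\xi+z;x,y)-A(\xi;x,y)|\le K\|z\|_\infty\,A(\xi;x,y)$$
for real $\xi$ in the domain and $\|z\|_\infty<1/K$. Its values at rational points can be computed to any requested accuracy in polynomial time.

**Theorem 5.** *Fix $N$ and $d$. Under Assumption 2, let $p_1,\dots,p_d$ be positive rationals and*
$$P_{k+1}=A(k/p_1,\dots,k/p_d,k/n),\qquad0\le k<n.$$
*Then $P_1\cdots P_n$ can be computed to within $2^{-b}$ in time polynomial in $K$ and the input length. The same holds for $P(0,t)$ when $Q(s)=\lambda\big(A(s/p_1,\dots,s/p_d,s/t)-I\big)$, with $\lambda$ and $t$ rational.*

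The last argument of $A$ carries a trend. The inequality in Assumption 2 holds for some $K$ whenever $A$ is real analytic and each entry is either identically zero or everywhere positive. Since $K$ measures relative change, transition probabilities may be exponentially small and mixing exponentially slow. No non-resonance condition is placed on the periods.

We need a version of Proposition 2 in which the reference matrix may change at every step. An *oblivious read-once branching program* of width $w$ reads its input bits once, in a fixed order. It keeps one of $w$ states and may use a different update rule at each step. Chattopadhyay, Hatami, Reingold and Tal (2018) proved that if such a program computes $f:\{\pm1\}^n\to\{0,1\}$, with $n\ge2$, then its Fourier coefficients satisfy
$$\sum_{|T|=j}|\hat f(T)|\le(C\log n)^{wj}\qquad(j\ge1). \tag{12}$$
For our purposes, the constant $C\ge2$ may depend on $w$.

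**Proposition 5.** *Let $\delta=\frac14(C\log2n)^{-2N}$, with $C$ as in (12) for width $2N$. Let $P_1,\dots,P_n$ be arbitrary $N\times N$ stochastic matrices, and let $\tilde P_k$ be a $\delta$-perturbation of $P_k$. Then $\|\tilde P_1\cdots\tilde P_n\|\le2N$.*

*Proof of Proposition 5.* Write $\tilde P_k=P_k+\delta(E_k+iE_k')$. Here $E_k$ and $E_k'$ are real, have zero row sums, and are bounded entrywise in modulus by $P_k$. Consider the multilinear polynomial
$$f(\sigma,\sigma')=\Big[\prod_{k=1}^n\big(P_k+\tfrac12\sigma_kE_k+\tfrac12\sigma_k'E_k'\big)\Big](x,y).$$

For each choice of signs $\sigma_k,\sigma_k'\in\{\pm1\}$, the $k$-th factor is stochastic. It is therefore the mean of the matrix of a random map $S\to S$. Choose all these maps independently. For each outcome, the $(x,y)$ entry of the product is computed by a branching program of length $2n$ and width $2N$, which stores $\sigma_k$ while reading $\sigma_k'$.

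Thus $f$ is an average of such programs and satisfies (12) with these parameters. Substituting $\sigma_k=2\delta$ and $\sigma_k'=2i\delta$ gives
$$|\tilde P_1\cdots\tilde P_n(x,y)|\le1+\sum_{j\ge1}(2\delta)^j(C\log2n)^{2Nj}\le2 .$$
Summing over $y$ proves the result. ∎

*Proof of Theorem 5.* Let $\alpha=(1/p_1,\dots,1/p_d,1/n)$, and let $L$ be a common denominator of its coordinates. For $2^i\le n$, define
$$F_i(\xi)=\prod_{j=0}^{2^i-1}A(\xi+j\alpha)\quad\text{on}\quad\mathbb R^d\times\Big[0,\,1-\frac{2^i-1}{n}\Big].$$
Then $F_{i+1}(\xi)=F_i(\xi)F_i(\xi+2^i\alpha)$. The desired matrix is a product of at most $1+\log_2n$ values of these functions on the grid $L^{-1}\mathbb Z^{d+1}$.

By analytic continuation, the rows of $A$ sum to one at complex arguments. With $\delta$ as in Proposition 5, it follows that $\|F_i\|\le2N$ on the polydisc of radius $\delta/K$ about each real point of its domain.

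By periodicity, we need only cover the grid points of the domain that lie in the unit cube. This takes $O(K/\delta)^{d+1}$ boxes of side at most $\delta/(2K)$. In each box, apply Proposition 3 in every coordinate, after scaling by $L$. There are at most $(4D^3)^{d+1}$ nodes per box. The weights have absolute sum at most $(2D)^{d+1}$, and the interpolation error is at most $6(d+1)ND(2D)^d2^{-D}$.

Fill the tables for $F_0,F_1,\dots$ in order, rounding as in Theorem 1. Each doubling multiplies the existing error by $O((2D)^{d+1})$, and there are at most $\log_2n$ doublings. So a polynomial $D$ suffices. For fixed $N$, the quantity $1/\delta$ is polynomial in $\log n$, which proves the discrete-time statement.

For the jump process, use $n$ Euler steps of length $h=t/n\le1/\lambda$. The matrices $(1-\lambda h)I+\lambda hA$ satisfy Assumption 2 with the same $K$. The discretization error is
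$$O\Big(th\Big(\lambda^2+\lambda K\Big(\frac1t+\sum_i\frac1{p_i}\Big)\Big)\Big),$$
so an $n$ of polynomial bit length suffices. ∎

The degree of the polynomial in Theorem 5 grows with $N$ and $d$. We do not know whether $N$ can be made part of the input there, as it is in Theorems 1–3. The exponents throughout are large, and we have not tested the algorithms numerically.
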